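# Efficient envelope discriminant analysis up to a sharp effective dimension threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The efficiency theory of the envelope discriminant subspace (ENDS) assumes a fixed number of predictors and a known envelope dimension. We remove both assumptions for multi-class quadratic discriminant analysis. The number of classes, the envelope dimension and the parameters inside the envelope stay fixed, while the eigenvalues $\lambda_j$ of the immaterial covariance are arbitrary in number and size. The difficulty of the problem is measured by $d=1+\sum_j\min(\lambda_j^2,1)$. Under normality, and when the Bayes' rule is not constant, the Bayes' error can be approached uniformly over orientations of the envelope if and only if $d=o(n)$. We construct a polynomial-time classifier that works throughout this range, given an upper bound on $d/n$ that tends to zero. If also $d\to\infty$ and the Bayes' boundary is regular, its excess error is minimax optimal, including the constant. The underlying estimator selects the envelope dimension consistently and is asymptotically linear for sub-Gaussian predictors. With a fixed number of predictors and finite fourth moments, it is asymptotically equivalent to the likelihood-based ENDS estimator.

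**Key Words:** Cross-Data Matrix; Effective Dimension; Envelope Models; Minimax Excess Error; Quadratic Discriminant Analysis; Sufficient Dimension Reduction.

## 1 Introduction

### 1.1 Envelopes in discriminant analysis

Consider a class label $Y\in\{1,\dots,K\}$ and a predictor $X\in\mathbb R^p$. Zhang and Mai (2019) brought the envelopes of Cook et al. (2010) to this setting. Their envelope discriminant subspace (ENDS) is the smallest subspace that retains the Bayes' rule and splits $X$ into uncorrelated material and immaterial parts. Their main results, Propositions 5–8, concern linear and quadratic discriminant analysis (LDA and QDA). They state that the likelihood-based ENDS estimators are $\sqrt n$-consistent and asymptotically normal, and that under normality they are at least as efficient as the standard estimators.

These results are for fixed $p$ and known envelope dimension $u$. They concern the minimizer of a non-convex criterion that is undefined when $p\ge n$, and they do not quantify the classification error.

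In this paper we determine how far the efficiency of ENDS extends. We keep $K$, $u$ and the material parameters fixed, and we allow any $p$ and any immaterial covariance. For normal classes with a non-constant Bayes' rule, the answer is the condition $d=o(n)$, where $d$ is defined in (2.3). Under this condition an explicit estimator, which does not know $u$, has the influence function of the maximum likelihood estimator. When $d\to\infty$ and the Bayes' boundary is regular, it also yields the exact minimax excess error. When the condition fails, no classifier approaches the Bayes' error for all orientations of the envelope.

### 1.2 Review of related work

Zhang and Mai (2018) proved consistency of envelope dimension selection for fixed $p$. In high-dimensional regression, Zhu and Su (2020) studied sparse envelope estimators. Cook and Forzani (2019) and Castelli et al. (2024) obtained prediction rates for partial least squares, a moment-based envelope method, in terms of traces of powers of covariance matrices. Lu et al. (2026) optimized spectral filters for regression when $p$ is proportional to $n$. None of these papers treats differences between class covariances.

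For QDA, Cai and Zhang (2021) showed that the Bayes' rule cannot be mimicked without structure unless $p\ll n$, and they derived rates under sparsity. Projection-based rules were proposed by Gaynanova and Wang (2019) and Wang and Wang (2026). Aoshima and Yata (2019) treated non-sparse problems in which growing class differences drive the error to zero. Our model is not sparse, and its Bayes' error is a positive constant. To our knowledge, neither a necessary and sufficient dimension condition nor an exact minimax error has been available for it.

Several of our tools have precedents.

- The cross-data matrix is due to Yata and Aoshima (2010). Removing the diagonal of a Gram matrix serves a similar purpose in Ndaoud (2022) and Abbe et al. (2022), where labels are recovered without an accurate estimate of the separating direction.
- We treat large and small eigenvalues separately, as in Bartlett et al. (2020).
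- We use the Krylov description of an envelope (Cook et al., 2013) and Le Cam's one-step correction (van der Vaart, 1998).
- Wahl (2020) derived lower bounds for eigenspaces from orthogonal invariance.
- Quadratic expansions of the excess error go back to Efron (1975). See Setoudehtazang and McLachlan (2026) for several classes.

The main new ingredients are a bound for rational functions of the cross-data matrix under an unbounded spectrum (Lemma 1), and a lower bound that rotates the training sample together with the test point (Lemma 3).

Section 2 gives the model and Section 3 the estimator. Section 4 states the results, and Section 5 discusses their limits. All proofs are in the Appendix.

## 2 The model and its effective dimension

### 2.1 The model assumptions

We observe $n$ independent copies of $(X,Y)$ with $\Pr(Y=k)=\pi_k>0$. The class means and covariances follow the ENDS-QDA parameterization,
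$$
\mu_k=\mu+\Gamma\alpha_k,\qquad \Sigma_k=\Gamma\Omega_k\Gamma^T+\Gamma_0\Omega_0\Gamma_0^T,\qquad \sum_k\pi_k\alpha_k=0. \tag{2.1}
$$
Here $(\Gamma,\Gamma_0)$ is orthogonal, $\Gamma$ has $u\ge1$ columns, and $\Omega_k>0$. We choose $\Gamma_0$ so that $\Omega_0=\mathrm{diag}(\lambda_1,\dots,\lambda_{p-u})>0$. ENDS-LDA is the case of equal $\Omega_1,\dots,\Omega_K$. We speak of the *normal model* when each $X\mid(Y=k)$ is normal.

The subspace $\mathrm{span}(\Gamma)$ is taken to be the smallest one for which (2.1) holds. This means that
$$
\text{no } v\neq0 \text{ and } t\in\mathbb R \text{ satisfy } \alpha_k^Tv=0 \text{ and } \Omega_kv=tv \text{ for all } k. \tag{2.2}
$$
Throughout, $K$, $u$ and $(\pi_k,\alpha_k,\Omega_k)$ do not depend on $n$. The quantities $p$, $\mu$, $\Gamma$ and $\Omega_0$ may depend on $n$ in any way. Positive constants $c$ and $C$ depend only on fixed quantities.

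### 2.2 The effective dimension

Write $\Sigma=\mathrm{cov}(X)$ for the *marginal* covariance. Let
$$
Z=\Gamma^T(X-\mu),\qquad W=\Gamma_0^T(X-\mu),\qquad \psi=\Omega_Y^{-1}(Z-\alpha_Y).
$$
Put $M=\mathrm{cov}(Z)$ and $J=\sum_k\pi_k\Omega_k^{-1}$, and define
$$
H(t)=M-2tI+t^2J,\qquad V_n=\sum_j\lambda_j^2H(\lambda_j)^{-1},\qquad d=1+\sum_j\min(\lambda_j^2,1). \tag{2.3}
$$
In the normal model, $H(\lambda_j)/\lambda_j$ is the Fisher information for rotating the envelope towards the $j$th column of $\Gamma_0$. We have $H(t)=\mathrm{cov}(Z-t\psi)$, and
$$
v^TH(t)v=\sum_k\pi_k\big\{(\alpha_k^Tv)^2+|\Omega_k^{1/2}v-t\Omega_k^{-1/2}v|^2\big\}.
$$
By (2.2), $H(t)$ is positive definite for every real $t$. Since $J>0$, it follows that
$$
c(1+t^2)I\le H(t)\le C(1+t^2)I,\qquad c(d-1)I\le V_n\le C(d-1)I. \tag{2.4}
$$
No gap between material and immaterial eigenvalues is needed.

We measure errors by $|v|_\Sigma=|\Sigma^{1/2}v|$, the standard deviation of $v^TX$. For matrices, $|\cdot|_\Sigma$ denotes the corresponding Hilbert–Schmidt norm and $\|\cdot\|$ the operator norm.

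## 3 Estimation

### 3.1 Functions of the covariance matrix

A Newton step for the envelope involves functions of $\Sigma$, which the sample covariance estimates poorly in high dimensions. We use two independent batches of size $m$ instead. Let $A_1,A_2\in\mathbb R^{m\times p}$ be their centered data matrices divided by $\sqrt m$, and define
$$
T=\begin{pmatrix}0&A_2^TA_2\\A_1^TA_1&0\end{pmatrix},\qquad D=\begin{pmatrix}0&A_1A_2^T\\A_2A_1^T&0\end{pmatrix}.
$$
These matrices have the same nonzero eigenvalues, so the spectrum of $T$ is real. For a rational function $g$ without real poles, we estimate $g(\Sigma)$ by
$$
\hat g=\tfrac12(I,I)\,g(T)\,(I,I)^T=g(0)I+\tfrac12(A_1^T,A_2^T)\,g^\circ(D)\,(A_1^T,A_2^T)^T, \tag{3.1}
$$
where $g^\circ(t)=\{g(t)-g(0)\}/t$. This requires only an eigendecomposition of the symmetric matrix $D$.

For $F(t)=t/(1+t^2)$, formula (3.1) gives the positive semi-definite matrix
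$$
\hat F=\tfrac12(U_1U_1^T+U_2U_2^T),\qquad U_1=A_1^T(I+A_1A_2^TA_2A_1^T)^{-1/2}, \tag{3.2}
$$
where $U_2$ is obtained by exchanging the batches. For a square matrix $\Psi=(\Psi_{ab})$ of rational functions and a matrix $R$ with columns $R_a$, let $\hat\Psi[R]$ have $b$th column $\sum_a\hat\Psi_{ab}R_a$.

### 3.2 A one-step estimator

Choose a sequence $\rho_n\in(0,1]$ tending to zero, and set $m=\lfloor n\rho_n^{1/3}/24\rfloor$ and $\tau=\rho_n^{1/6}$. Set aside twelve batches of size $m$, and call the remaining observations the main sample.

Each of Steps 1–3 uses three new batches. Two of them give the matrices (3.1). The third gives the overall and class means $\bar X,\bar X_k$ and covariances $S_X,S_k$. Step 4 uses two new batches for (3.1) and takes its moments from the main sample.

1. *Initial directions.* Place the blocks $\hat F^{1/2}(\bar X_k-\bar X)$ and $\hat F^{1/2}(S_k-S_X)\hat F^{1/2}$, $k=1,\dots,K$, side by side. Let $U$ hold the left singular vectors whose singular values exceed $\tau$. Put $G^{(0)}=\hat F^{1/2}U$.

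2. *Dimension.* With $g_l(t)=(1+t^2)^{-l}$, let $G^{(l)}=(G^{(0)},\hat g_1G^{(0)},\dots,\hat g_lG^{(0)})$. Let $u_l$ count the eigenvalues of $G^{(l)T}S_XG^{(l)}$ above $\tau$. At the first $l$ with $u_{l+1}=u_l$, put $\hat u=u_l$. Multiply $G^{(l)}$ by the corresponding $\hat u$ orthonormal eigenvectors to obtain $G$.

3. *Normalization.* Put $N=(G^T\hat FG)^{-1}G^T\hat FS_XG(G^TS_XG)^{-1}$ and $\tilde G=G\{(N+N^T)/2\}^{1/2}$.

4. *Newton step.* Let $\tilde\pi_k$ be the class frequencies, $\tilde\Omega_k=\tilde G^TS_k\tilde G$ and $\tilde M=\tilde G^TS_X\tilde G$. Let $\tilde H(t)=\tilde M-2tI+t^2\sum_k\tilde\pi_k\tilde\Omega_k^{-1}$, and
$$
R_1=S_X\tilde G-\tilde G\tilde M,\qquad R_2=\sum_k\tilde\pi_kS_k\tilde G\tilde\Omega_k^{-1}-\tilde G.
$$
With $\Psi_1(t)=\tilde H(t)^{-1}$ and $\Psi_2(t)=t\tilde H(t)^{-1}$, the estimator is
$$
\hat G=\tilde G+\hat\Psi_1[R_1]-\hat\Psi_2[R_2]. \tag{3.3}
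$$

Let $\bar X_0$ be the mean of the twelfth batch. The classifier $\hat\phi$ applies the QDA rule to $\hat G^T(x-\bar X_0)$, with priors $\tilde\pi_k$, means $\tilde G^T(\bar X_k-\bar X_0)$ and covariances $\tilde\Omega_k$ from Step 4. If an operation is undefined, we return $\hat G=0$ and a constant rule. The procedure uses polynomially many standard matrix operations, and $\hat\phi$ is equivariant under orthogonal transformations of the data.

## 4 Asymptotic properties

### 4.1 Estimation of the reduction

Let $\xi=\Sigma_Y^{-1/2}(X-\mu_Y)$. We use the following condition.

**(C1)** For a fixed $\kappa$, one of the following holds for all $k$ and all unit vectors $v$:

- (a) $\mathrm E\{\exp((v^T\xi)^2/\kappa)\mid Y=k\}\le2$, and $d=O(n\rho_n)$;
- (b) $\mathrm E\{(v^T\xi)^4\mid Y=k\}\le\kappa$, and $d^3=O(n\rho_n)$.

The sequence $\rho_n$ may tend to zero arbitrarily slowly. Thus (a) covers every sub-Gaussian sequence of models with $d=o(n)$, for a suitable $\rho_n$. The single choice $\rho_n=1/\log n$ covers all those with $d=O(n/\log n)$.

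Let $\Theta_n$ be the $(p-u)\times u$ matrix whose $j$th row is the transpose of
$$
H(\lambda_j)^{-1}\frac1n\sum_{i=1}^nW_{ij}(Z_i-\lambda_j\psi_i). \tag{4.1}
$$

**Proposition 1.** *Under (2.1), (2.2) and (C1), the following statements hold.*

1. *$\Pr(\hat u=u)\to1$.*
2. *For some random orthogonal $u\times u$ matrix $\hat O$,*
$$
|\hat G\hat O-\Gamma-\Gamma_0\Theta_n|_\Sigma=o_P\{(d/n)^{1/2}\},\qquad |\Gamma_0\Theta_n|_\Sigma=O_P\{(d/n)^{1/2}\}.
$$
3. *If $W$ is independent of $(Z,Y)$ and $d\to\infty$, then*
$$
n(\hat G\hat O-\Gamma)^T\Sigma(\hat G\hat O-\Gamma)=V_n+o_P(d).
$$
*In the normal model with $d\to\infty$, a new observation satisfies*
$$
\sqrt n\,V_n^{-1/2}(\hat G\hat O-\Gamma)^T(X_{\rm new}-\mu)\longrightarrow N(0,I_u).
$$
4. *Suppose the law of $(X,Y)$ is fixed, and let $\hat\Gamma$ be the likelihood-based ENDS-QDA basis computed with the true $u$. Then the projections onto $\mathrm{span}(\hat G)$ and $\mathrm{span}(\hat\Gamma)$ differ by $o_P(n^{-1/2})$. The same holds for the ENDS-LDA basis when $\Omega_1=\dots=\Omega_K$.*

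The ENDS parameter estimators are smooth functions of the estimated projection and the sample moments. By the last statement, the limit distributions and efficiency gains in Propositions 5–8 of Zhang and Mai (2019) remain valid when $\mathrm{span}(\hat G)$ is substituted, without knowledge of $u$. The second statement shows that the same first-order expansion persists in any dimension allowed by (C1).

### 4.2 Classification

We now work in the normal model. Let $f_k$ be $\pi_k$ times the $N(\alpha_k,\Omega_k)$ density, so that the Bayes' rule maximizes $f_k(Z)$. We call this rule *non-constant* if at least two classes are each the unique maximizer somewhere. Let $\mathcal R(\phi)$ be the error of a rule $\phi$ given the training data, minus the Bayes' error.

For an orthogonal $p\times p$ matrix $O$, a subscript $O$ refers to the model with $(\Gamma,\Gamma_0)$ replaced by $(O\Gamma,O\Gamma_0)$. Infima over $\phi$ include all randomized rules, even those that know every parameter except $O$.

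**Proposition 2.** *Under the normal model with a non-constant Bayes' rule, the following statements hold.*

1. *If $d=O(n\rho_n)$, then $\sup_O\mathrm E_O\mathcal R_O(\hat\phi)\to0$.*
2. *If $d/n$ does not tend to zero, then $\limsup_n\inf_\phi\sup_O\mathrm E_O\mathcal R_O(\phi)>0$.*

*Hence the minimax excess error tends to zero if and only if $d=o(n)$.*

For the exact error we need a regular boundary. Let $q_{kl}=\log(f_k/f_l)$, and let $\mathcal H$ be $(u-1)$-dimensional Hausdorff measure.

**(C2)** The Bayes' rule is non-constant. For $k\ne l$, the gradient of $q_{kl}$ does not vanish where $q_{kl}=0$. The set on which three or more $f_k$ attain the maximum has $\mathcal H$-measure zero.

Let $\mathcal F_{kl}$ be the set on which exactly $f_k$ and $f_l$ attain the maximum, with unit normal $\nu$. Define
$$
\Lambda=\frac12\sum_{k<l}\int_{\mathcal F_{kl}}|\nabla(f_k-f_l)|\,\nu\nu^T\,d\mathcal H,\qquad r_n=\frac{\mathrm{tr}(\Lambda V_n)}{n}. \tag{4.2}
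$$
Under (C2), the matrix $\Lambda$ is finite and nonzero. By (2.4), $r_n$ is then of order $d/n$ when $d\to\infty$.

**Proposition 3.** *Under the normal model, (C2) and $d=O(n\rho_n)$, we have $\mathcal R(\hat\phi)=O_P(d/n)$. If in addition $d\to\infty$, then $\mathcal R(\hat\phi)/r_n\to1$ in probability, and*
$$
\lim_{b\to\infty}\liminf_{n\to\infty}\inf_\phi\sup_O\mathrm E_O\min\{\mathcal R_O(\phi)/r_n,\ b\}=1. \tag{4.3}
$$

The supremum in (4.3) varies only the orientation. Thus $\hat\phi$ is optimal for each admissible spectrum separately, and not knowing $u$, $\Omega_0$ or the material parameters costs nothing to first order.

### 4.3 Illustration

If the $\lambda_j$ are bounded away from zero, then $d\asymp p$. The threshold is $p=o(n)$ and the optimal excess error has order $p/n$, however large the $\lambda_j$ are. If $\lambda_j=j^{-a}$ with $0<a<1/2$, the threshold is $p=o(n^{1/(1-2a)})$. Efficient classification is possible even when the envelope itself cannot be located.

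**Example 1.** *Take the normal model with $u=1$, $K=2$, $\pi_1=\pi_2$, $\alpha_1=\alpha_2=0$ and $\Omega_1\ne\Omega_2$. Let $p=n^3$ and $\lambda_j=\lambda=n^{-5/4}$.*

The class means are equal, and $d\sim n^{1/2}$. By Proposition 3, $\hat\phi$ attains the minimax excess error, which has order $n^{-1/2}$.

Now let $\Gamma$ be uniform on the sphere. The Kullback–Leibler divergence of each class from $N(\mu,\lambda I)$ is $O(1/\lambda)$. The mutual information between $\Gamma$ and the sample is therefore $O(n^{9/4})=o(p)$. For a fixed unit vector $v$ and $t>0$, $\Pr(|v^T\Gamma|>t)\le2e^{-pt^2/2}$. Fano's inequality then shows that every unit-vector estimator is asymptotically orthogonal to $\Gamma$.

## 5 Discussion

For normal classes, the efficiency of ENDS is governed by the sum of squared immaterial eigenvalues, each truncated at one. Our results are asymptotic and keep the material parameters fixed, so they do not cover vanishing signals or growing $u$. The lower bounds require normality. Under fourth moments alone we need $d^3=o(n)$, and we do not claim that this is sharp. The sample splitting was chosen to make the proofs transparent, and we have not studied the procedure numerically.

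# Appendix

Write $\varepsilon=(d/n)^{1/2}$. Put $\delta=(d/m)^{1/2}$ under (C1)(a) and $\delta=d/m^{1/2}$ under (C1)(b). In both cases,
$$
\max(\varepsilon,m^{-1/2})\le\delta=O(\rho_n^{1/3})=o(\tau),\qquad \delta^2=O(\rho_n^{1/6}\varepsilon)=o(\varepsilon).
$$
We ignore events whose probability tends to zero.

## A Functions of the cross-data matrix

Let $|v|_*=|F(\Sigma)^{1/2}v|$. Then $|v|_*\le|v|_\Sigma$, $|\Sigma v|_*\le|v|_\Sigma$ and $\mathrm{tr}\{\Sigma F(\Sigma)\}\le d+u$. Also $c\Sigma\le\Sigma_k\le C\Sigma$. The moment bounds in (C1) pass to $\Sigma^{-1/2}(X-\mu)$, whose law is a finite mixture with bounded shifts.

Let $\bar X',S'$ be overall or class moments from a sample of size $n'\ge m$, with population values $\mu',\Sigma'$. For $v,w$ independent of that sample,
$$
|(S'-\Sigma')v|_*=O_P\{(d/n')^{1/2}|v|_\Sigma\},\qquad w^T(S'-\Sigma')v=O_P(n'^{-1/2}|v|_\Sigma|w|_\Sigma). \tag{A.1}
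$$
These are second-moment bounds, applied given the labels in the case of class moments. Indeed, Cauchy–Schwarz in the eigenbasis of $\Sigma$ gives, within a class or overall,
$$
\mathrm E\big[|X-\mu'|_*^2\{v^T(X-\mu')\}^2\big]\le Cd|v|_\Sigma^2.
$$
Centering contributes terms of smaller order, because $|\bar X'-\mu'|_*$ and $v^T(\bar X'-\mu')$ have $L^4$ norms at most $C(d/n')^{1/2}$ and $Cn'^{-1/2}|v|_\Sigma$. For the overall covariance, (A.1) holds in mean square.

Next let $L$ be independent of a batch, with $\|L\Sigma L^T\|=O_P(1)$ and $\mathrm{tr}(L\Sigma L^T)=O_P(d)$. Then, for that batch,
$$
\|L(S'-\Sigma')L^T\|+|L(\bar X'-\mu')|=O_P(\delta). \tag{A.2}
$$
Under (b), this follows from the second moment of the Hilbert–Schmidt norm. Under (a), we use the following result (Koltchinskii and Lounici, 2017; Vershynin, 2018, Theorem 9.2.4). For $m$ independent copies of a centered sub-Gaussian vector with covariance $B$, the empirical second moment has expected operator-norm error at most $C\{(\|B\|\,\mathrm{tr}B/m)^{1/2}+\mathrm{tr}B/m\}$.

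Fix finitely many disjoint closed discs that do not meet the real axis, and let $\mathcal C$ be their positively oriented boundary. Let $\mathcal G$ be the set of rational functions that vanish at infinity, have all poles in the interiors of the discs, and are bounded by one on $\mathcal C$. For $g\in\mathcal G$ and real $t$,
$$
g(t)=\frac1{2\pi i}\oint_{\mathcal C}\frac{g(z)}{t-z}\,dz. \tag{A.3}
$$
In particular, $|g(\Sigma)v|_\Sigma\le C|v|_*$.

**Lemma 1.** *Assume (C1), and let $v,w$ be independent of the two batches in (3.1). Then*

1. *$\sup_{g\in\mathcal G}|\{\hat g-g(\Sigma)\}v|_\Sigma=O_P(\delta|v|_*)$;*
2. *$w^T\{\hat F-F(\Sigma)\}v=O_P(\delta|v|_*|w|_*)$;*
3. *$\|\Sigma^{1/2}\hat F\Sigma^{1/2}\|=O_P(1)$ and $\mathrm{tr}(\Sigma\hat F)=O_P(d)$.*

*Proof.* Let $P_+$ be the spectral projection of $\Sigma$ on $(1,\infty)$, and let $P_-=I-P_+$. The rank of $P_+$ and the trace of $\Sigma^2P_-$ are at most $d+u$. Moreover, $|v|_*$ is equivalent to $|\Sigma^{-1/2}P_+v|+|P_-v|_\Sigma$.

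Apply (A.2) with $L=\Sigma^{-1/2}P_+$ and $L=\Sigma^{1/2}P_-$. Then apply it to the first batch with $L=A_2P_-$, for which $\mathrm E\,\mathrm{tr}(L\Sigma L^T)\le d+u$. For large $b$, the following hold for $i=1,2$ and all $x$, with probability arbitrarily close to one:
$$
\tfrac12|P_+x|_\Sigma\le|A_iP_+x|\le2|P_+x|_\Sigma,\qquad\|A_iP_-\Sigma^{1/2}\|\le b,\qquad\|A_1P_-A_2^T\|\le b. \tag{A.4}
$$
We work on this event and let constants depend on $b$.

Take $|v|_*=1$ and $z\in\mathcal C$. Put
$$
y=(\Sigma-z)^{-1}v,\qquad r_i=(\Sigma-A_i^TA_i)y,\qquad (x_1,x_2)=(T-z)^{-1}(v,v)-(y,y),
$$
where pairs denote stacked vectors. Then $|y|_\Sigma\le C$, $\mathrm E|r_i|_*^2\le C\delta^2$, and
$$
(T-z)(x_1,x_2)=(r_2,r_1). \tag{A.5}
$$

We first remove the part of $r_i$ that belongs to the large eigenvalues. Let $a_i$ in the range of $P_+$ solve $P_+A_i^TA_ia_i=P_+r_i$, and let $t_i=P_-(r_i-A_i^TA_ia_i)$. Set both to zero if the first two conditions in (A.4) fail for batch $i$. These vectors depend on batch $i$ only, and
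$$
|a_i|_\Sigma+|A_ia_i|+|t_i|_\Sigma\le C|r_i|_*.
$$
Let $\eta=|r_1|_*+|r_2|_*+|A_1t_2|+|A_2t_1|$. The batches are independent and $\mathrm EA_i^TA_i\le\Sigma$, so $\mathrm E\eta^2\le C\delta^2$ uniformly in $z$.

The vectors $x_i'=x_i-a_i$ satisfy
$$
(T-z)(x_1',x_2')=(t_2+za_1,\ t_1+za_2). \tag{A.6}
$$
Multiply by $\mathrm{diag}(A_1,A_2)$ and use $\mathrm{diag}(A_1,A_2)T=D\,\mathrm{diag}(A_1,A_2)$. As $D$ is symmetric, $\|(D-z)^{-1}\|\le1/|\mathrm{Im}\,z|$. Hence $|A_ix_i'|\le C\eta$.

The first row of (A.6) gives $zP_-x_1'=P_-A_2^T(A_2x_2')-t_2$. By (A.4), $|P_-x_1'|_\Sigma+|A_1P_-x_1'|\le C\eta$. Consequently
$$
|P_+x_1'|_\Sigma\le2|A_1x_1'|+2|A_1P_-x_1'|\le C\eta.
$$
By symmetry, $|x_i|_\Sigma+|A_ix_i|\le C\eta$ for both $i$. Integrating over $\mathcal C$ and using (A.3) proves statement 1.

For statement 2, use $F(t)=\mathrm{Re}\,(t-z)^{-1}$ with $z=\sqrt{-1}$. If $w=P_+w$, then $|w^Tx_1|\le|\Sigma^{-1/2}w||x_1|_\Sigma=O_P(\delta|w|_*)$. If $w=P_-w$, then (A.5) and (A.1) give
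$$
zw^Tx_1=(A_2w)^TA_2x_2-w^Tr_2=O_P(\delta|w|_\Sigma)=O_P(\delta|w|_*).
$$
The same bounds hold for $x_2$.

For statement 3, (3.2) and (A.4) give $\|A_2U_1\|\le1$, $\|A_2P_-U_1\|\le b$ and $\|\Sigma^{1/2}P_-U_1\|\le b$. Hence $\|\Sigma^{1/2}P_+U_1\|\le2(1+b)$, and this last matrix has rank at most $d+u$. Finally,
$$
\|\Sigma^{1/2}P_-U_1\|_{\rm HS}^2\le\|\Sigma^{1/2}P_-A_1^T\|_{\rm HS}^2,
$$
and the right side has mean at most $d+u$. The same holds for $U_2$. ∎

## B Proof of Proposition 1

Put $Q=\Gamma_0\Gamma_0^T$. Let $\mathcal S_0\subseteq\mathbb R^u$ be spanned by the $\alpha_k$ and the columns of the $\Omega_k-M$. The smallest $M$-invariant subspace containing $\mathcal S_0$ is $\mathbb R^u$. Otherwise an eigenvector of $M$ in its orthogonal complement would violate (2.2).

**Step 1.** By Lemma 1(3) and (A.2), the block matrix in Step 1 is within $O_P(\delta)$, in operator norm, of the matrix with blocks
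$$
\hat F^{1/2}\Gamma\alpha_k\quad\text{and}\quad\hat F^{1/2}\Gamma(\Omega_k-M)\Gamma^T\hat F^{1/2}.
$$
By Lemma 1(2), $\Gamma^T\hat F\Gamma\to F(M)>0$ in probability. So the latter matrix has column space $\hat F^{1/2}\Gamma\mathcal S_0$, and its nonzero singular values are bounded away from zero.

Since $\delta=o(\tau)$ and $\tau\to0$, Weyl's inequality shows that $U$ has $\dim\mathcal S_0$ columns. The singular vector equation gives $U=\hat F^{1/2}\Gamma B+O_P(\delta)$, with the columns of $B$ in $\mathcal S_0$. As $U^TU=I$, these columns form a basis of $\mathcal S_0$, and the singular values of $B$ are bounded away from zero and infinity. Lemma 1(1) and (3) now yield
$$
|G^{(0)}-\Gamma F(M)B|_\Sigma=O_P(\delta).
$$

**Step 2.** For each fixed $l$, Lemma 1(1) gives $|G^{(l)}-\Gamma B_l|_\Sigma=O_P(\delta)$, where
$$
B_l=F(M)\big(B,\ g_1(M)B,\ \dots,\ g_1(M)^lB\big).
$$
The rank of $B_l$ is nonrandom, and its nonzero singular values are bounded away from zero. Since $g_1$ is injective on $(0,\infty)$, the matrices $g_1(M)$ and $M$ have the same invariant subspaces. The rank of $B_l$ therefore increases strictly until it equals $u$.

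By (A.1), $G^{(l)T}S_XG^{(l)}=B_l^TMB_l+O_P(\delta)$. Thus $u_l=\mathrm{rank}(B_l)$ for $l\le u+1$, which proves statement 1.

Write $G=\Gamma A+E$ with $E=QG$. Then $|E|_\Sigma=O_P(\delta)$. The matrix $A^TMA$ is within $O_P(\delta)$ of the diagonal matrix of retained eigenvalues. Hence $A$ and $A^{-1}$ are $O_P(1)$.

**Step 3.** Let $G'=S_XG(G^TS_XG)^{-1}$. By (A.1), $E^TS_XG=O_P(\delta^2)$ and $|QS_XG|_*=O_P(\delta)$. The identity $G^TG'=I$ then gives $\Gamma^TG'=A^{-T}+O_P(\delta^2)$. Therefore
$$
G'-G(A^TA)^{-1}=\Gamma\,O_P(\delta^2)+E',\qquad E'=QE',\quad|E'|_*=O_P(\delta).
$$
Both $G$ and $E'$ are independent of the batches that define $\hat F$. By Lemma 1(2),
$$
G^T\hat FE'=E^TF(\Sigma)E'+O_P(\delta^2)=O_P(\delta^2),\qquad G^T\hat FG=A^TF(M)A+O_P(\delta).
$$
So $N=(A^TA)^{-1}+O_P(\delta^2)$, and $\Gamma^T\tilde G$ is within $O_P(\delta^2)$ of an orthogonal matrix $\hat O^T$.

Step 4 commutes with right multiplication by $\hat O$, so we may take $\hat O=I$. Redefining $E=Q\tilde G$, we have
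$$
\tilde G=\Gamma\{I+O_P(\delta^2)\}+E,\qquad|E|_\Sigma=O_P(\delta). \tag{B.1}
$$

**Step 4.** The main sample is independent of $\tilde G$, and $\Sigma_kE=\Sigma E$. By (A.1) and (B.1),
$$
\tilde\Omega_k=\Gamma^TS_k\Gamma+O_P(\delta^2),\qquad S_k\tilde G=\Gamma\tilde\Omega_k+QS_k\Gamma+\Sigma E+O_P(\delta^2), \tag{B.2}
$$
where the last remainder is measured in $|\cdot|_*$. The same relations hold for $\tilde M$ and $S_X$. Put
$$
R_1^\circ=QS_X\Gamma,\qquad R_2^\circ=\sum_k\tilde\pi_kQS_k\Gamma\Omega_k^{-1}.
$$
Both are $O_P(\varepsilon)$ in $|\cdot|_*$. In that norm,
$$
R_1=R_1^\circ+\Sigma E-EM+O_P(\delta^2),\qquad R_2=R_2^\circ+\Sigma EJ-E+O_P(\delta^2). \tag{B.3}
$$
In particular, $|R_i|_*=O_P(\delta)$.

By (2.4), the zeros of $\det H$ are nonreal, and we choose $\mathcal C$ to enclose them. The coefficients of $\tilde H-H$ are $O_P(\delta)$. Hence the zeros of $\det\tilde H$ are also enclosed, and $\tilde H^{-1}-H^{-1}=O_P(\delta)$ on $\mathcal C$. By Lemma 1(1) and (A.3), we may replace $\hat\Psi_1$ and $\hat\Psi_2$ in (3.3) by $H(t)^{-1}$ and $tH(t)^{-1}$ evaluated at $\Sigma$. The cost is $O_P(\delta^2)$ in $|\cdot|_\Sigma$, and the remainders in (B.3) cost the same.

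Let $E_j$, $R_{1j}^\circ$ and $R_{2j}^\circ$ be the transposed $j$th rows of $\Gamma_0^TE$, $\Gamma_0^TR_1^\circ$ and $\Gamma_0^TR_2^\circ$. Up to these errors, $\Gamma^T\hat G=I$, and the transposed $j$th row of $\Gamma_0^T\hat G$ is
$$
E_j+H(\lambda_j)^{-1}\big\{R_{1j}^\circ-\lambda_jR_{2j}^\circ-(M-2\lambda_jI+\lambda_j^2J)E_j\big\}=H(\lambda_j)^{-1}(R_{1j}^\circ-\lambda_jR_{2j}^\circ).
$$
The error of the initial estimator has cancelled.

Replacing sample centering by population centering in $R_i^\circ$ costs $O_P(\varepsilon n^{-1/2})$. What remains is (4.1), averaged over the main sample. By (2.1), its summands have mean zero. By (2.4) and (C1), their mean square in $|\cdot|_\Sigma$ is at most $C\sum_j\lambda_j^2/(1+\lambda_j^2)\le Cd$. Including the other $12m$ observations therefore changes the average by $O_P\{\varepsilon(m/n)^{1/2}\}$. Since $\delta^2=o(\varepsilon)$, statement 2 follows.

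**Statement 3.** Fix a unit vector $a\in\mathbb R^u$. Let $\zeta_i$ have coordinates
$$
\zeta_{ij}=\lambda_j^{1/2}W_{ij}\,a^TH(\lambda_j)^{-1}(Z_i-\lambda_j\psi_i).
$$
Then $n\,a^T\Theta_n^T\Omega_0\Theta_na=|n^{-1/2}\sum_i\zeta_i|^2$.

By independence, $\mathrm{cov}(\zeta_i)$ is diagonal with bounded entries $\lambda_j^2a^TH(\lambda_j)^{-1}a$. Minkowski's inequality gives $\mathrm E|\zeta_i|^4\le Cd^2$. The squared norm above thus has mean $a^TV_na$ and variance at most
$$
n^{-1}\mathrm E|\zeta_1|^4+2\|\mathrm{cov}(\zeta_1)\|_{\rm HS}^2\le C(d^2/n+d)=o(d^2).
$$
With statement 2, this proves the first claim. In the normal model, $\hat G^T\Gamma_0W_{\rm new}$ is conditionally normal with covariance $V_n/n+o_P(\varepsilon^2)$, while $(\Gamma^T\hat G-I)^TZ_{\rm new}=o_P(\varepsilon)$. This proves the second claim.

**Statement 4.** By Propositions 6 and 7 of Zhang and Mai (2019), the likelihood-based parameter estimates are consistent. Every limit point of $\mathrm{span}(\hat\Gamma)$ is therefore a $u$-dimensional subspace satisfying (2.1), and so equals $\mathrm{span}(\Gamma)$.

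In the chart $G=\Gamma+\Gamma_0\Theta$, their criterion is
$$
\log\det(G^TS_X^{-1}G)+\sum_k\frac{n_k}n\log\det(G^TS_kG)-2\log\det(G^TG),
$$
with moments and class sizes $n_k$ from the full sample. At $\Theta=0$, its gradient in row $j$ is
$$
-\frac2{n\lambda_j}\sum_iW_{ij}(Z_i-\lambda_j\psi_i)+o_P(n^{-1/2}).
$$
Its Hessian converges uniformly near zero, and the limit at zero is block diagonal with blocks $2H(\lambda_j)/\lambda_j>0$. The minimizer is thus $\Theta_n+o_P(n^{-1/2})$, which agrees with statement 2. For LDA, replace each $S_k$ by the pooled covariance. The calculation is unchanged. ∎

## C Upper bounds for the excess error

Let $e=(e_1,\dots,e_K)$ be polynomials of degree at most two on $\mathbb R^u$, with coefficient norm $|e|$. Let $\mathcal R[e]$ be the excess error of the rule that maximizes $\log f_k(Z)+e_k(Z)$.

**Lemma 2.** *Under (C2), $\mathcal R[e]\le C|e|^2$. As $e\to0$,*
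$$
\mathcal R[e]\le\frac12\sum_{k<l}\int_{\mathcal F_{kl}}\frac{f_k(e_k-e_l)^2}{|\nabla q_{kl}|}\,d\mathcal H+o(|e|^2).
$$

*Proof.* Fix $k\ne l$ and write $q=q_{kl}$. If $q$ has no critical point, its affine gradient is bounded away from zero. Otherwise, completing the square gives $|\nabla q|^2\ge c|q-q_0|$, where the critical value $q_0$ is nonzero. In both cases $|\nabla q|\ge c$ on $\{|q|\le c\}$, for small $c$.

On any line parallel to the $i$th axis, the set $\{|\partial_iq|\ge c/\sqrt u\}$ consists of at most two intervals, and $q$ is monotone on each. By Fubini's theorem, $\{|q|\le t\}$ has volume at most $Ct$ in every unit cube, for all $t>0$.

Suppose that the Bayes' rule chooses $k$ at $z$ and the perturbed rule chooses $l$. Then $0\le q\le e_l-e_k$, and the loss is $f_k-f_l\le f_kq$. A unit cube at distance $r$ from the origin therefore contributes at most $C|e|^2(1+r)^4\exp(-cr^2)$. Summing over cubes proves the first claim. It also reduces the second claim to a fixed large ball.

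In this ball, write $z=y+t\nabla q(y)/|\nabla q(y)|$ with $q(y)=0$. The points just described satisfy
$$
0\le t\le\frac{(e_l-e_k)(y)}{|\nabla q(y)|}+O(|e|^2),
$$
and their loss is $tf_k(y)|\nabla q(y)|+O(t^2)$. The normal segment at $y$ thus contributes at most $f_k(e_l-e_k)_+^2/(2|\nabla q|)+O(|e|^3)$.

The segment contributes nothing unless $y$ lies within $C|e|$ of the closed set on which $f_k$ is maximal. The $\mathcal H$-measure of such $y$ outside that set tends to zero. Add the term with $k$ and $l$ exchanged, and discard triple ties by (C2). ∎

Now assume the normal model and $d=O(n\rho_n)$, and again take $\hat O=I$. The twelfth batch is independent of $\hat G-\tilde G$, so
$$
(\hat G-\tilde G)^T(\bar X_0-\mu)=O_P(\delta m^{-1/2})=o_P(\varepsilon).
$$
By (B.1) and (B.2), the quantities $\tilde\pi_k$, $\tilde G^T(\bar X_k-\mu)$ and $\tilde\Omega_k$ are within $O_P(n^{-1/2})+o_P(\varepsilon)$ of $\pi_k$, $\alpha_k$ and $\Omega_k$.

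For a new observation, put $\omega=\hat G^T\Gamma_0W$. Then
$$
\hat G^T(X-\mu)=\{I+o_P(\varepsilon)\}Z+\omega.
$$
Given the training data, $\omega$ is centered normal, independent of $(Z,Y)$, and has covariance $O_P(\varepsilon^2)$. It follows that $\mathcal R(\hat\phi)=\mathrm E_\omega\mathcal R[e]$, where
$$
e_k=\omega^T\nabla\log f_k+e_k',\qquad|e'|\le C|\omega|^2+\{O_P(n^{-1/2})+o_P(\varepsilon)\}(1+|\omega|^2). \tag{C.1}
$$

Even without (C2), $\mathcal R[e]\to0$ as $e\to0$, by dominated convergence. Since $\hat\phi$ is equivariant, the law of $\mathcal R_O(\hat\phi)$ does not depend on $O$. This proves Proposition 2(1).

Under (C2), Lemma 2 and (C.1) give $\mathcal R(\hat\phi)=O_P(\varepsilon^2)$. If $d\to\infty$, then $n^{-1/2}=o(\varepsilon)$, and $\omega$ has covariance $V_n/n+o_P(\varepsilon^2)$. The conditional fourth moment of $|e|/\varepsilon$ is $O_P(1)$, so we may take expectations in the second bound of Lemma 2. Since $f_k|\nabla q_{kl}|=|\nabla(f_k-f_l)|$ on $\mathcal F_{kl}$, we obtain
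$$
\mathcal R(\hat\phi)\le\{1+o_P(1)\}\,r_n. \tag{C.2}
$$

## D Lower bounds for the excess error

Take $\mu=0$ and use the coordinates $x=(z,w)$. Let $a_k(\mathcal D,x)$ be the probability that a given rule assigns $x$ to class $k$ after seeing the sample $\mathcal D$. Its Haar average
$$
\bar a_k(\mathcal D,x)=\int a_k(O\mathcal D,Ox)\,dO
$$
is invariant under simultaneous rotation of $\mathcal D$ and $x$.

Let $k(z)$ be the Bayes' class, and let $\Delta(z)$ be the gap between the two largest values of $f_k(z)$. Define
$$
\mathrm{err}(z,w)=\mathrm E\{1-\bar a_{k(z)}(\mathcal D,(z,w))\},\qquad\mathrm{err}(z)=\mathrm E\,\mathrm{err}(z,W).
$$
An assignment other than $k(z)$ loses at least $\Delta(z)$. Count only this loss, and only on a bounded set $\mathcal U\subset\mathbb R^u$. Averaging over $O$ gives
$$
\sup_O\mathrm E_O\min\Big\{\mathcal R_O(\phi),\int_{\mathcal U}\Delta\Big\}\ge\int_{\mathcal U}\Delta(z)\,\mathrm{err}(z)\,dz. \tag{D.1}
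$$

Let $\Phi$ be the standard normal distribution function.

**Lemma 3.** *Assume the normal model and $d\to\infty$. Let $\mathbb B_n$ and $\mathbb B_n+h$ be uniformly bounded balls of radius $s$, where $h$ and $s$ may depend on $n$. Suppose that $|h|=O(s)$ and $nh^TV_n^{-1}h\to\sigma^2<\infty$. Suppose also that the Bayes' class is unique and constant on each ball, and differs between them. Then, for any sequence of rules, the averages of $\mathrm{err}(z)$ over the two balls have sum at least $2\Phi(-\sigma/2)-o(1)$.*

*Proof.* We move test points from one ball to the other by a rotation that the training sample can barely detect. Put $b_j=\lambda_jH(\lambda_j)^{-1}V_n^{-1}h$. By (2.4),
$$
\sum_j\lambda_jb_j=h,\qquad|b_j|\le\frac{C|h|\lambda_j}{d(1+\lambda_j^2)},\qquad\frac{|h|^2}d=O(n^{-1}).
$$
Write $\chi_j=w_j^2/\lambda_j$. By Chebyshev's inequality and $d\to\infty$, there are sets $\mathcal W_n$ with $\Pr(W\in\mathcal W_n)\to1$ on which, uniformly,
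$$
\begin{gathered}
\sum_j\lambda_jb_j\chi_j=h+o(|h|),\qquad\sum_j\lambda_j|b_j|\chi_j\le C|h|,\qquad\sum_jb_j(\chi_j-1)=o(1),\\
\sum_j(1+\lambda_j^2)|b_j|^2\chi_j=O(n^{-1}),\qquad n\sum_jb_j^TH(\lambda_j)b_j\,\chi_j=\sigma^2+o(1).
\end{gathered}\tag{D.2}
$$
For the last relation, note that $\sum_jb_j^TH(\lambda_j)b_j=h^TV_n^{-1}h$, and that each summand is at most $C|h|^2/d^2$.

*The rotation.* Consider the differential equation
$$
\dot z=\sum_jb_jw_j^2,\qquad\dot w_j=-(b_j^Tz)\,w_j.
$$
It has the form $\dot x=A(x)x$, where $A(x)$ is skew-symmetric and its upper right block has columns $b_jw_j$. Its time-one map is therefore a diffeomorphism $x\mapsto O_xx$, where $O_x$ is a rotation.

Start from $x\in\mathbb B_n\times\mathcal W_n$. Then $w_j(t)=w_j\exp\{-s_j(t)\}$, where $s_j(t)=b_j^T\int_0^tz$. As long as $z(t)$ is bounded, $\max_j|s_j(t)|=O(1/d)$, and (D.2) gives $|\dot z|\le2C|h|$. Hence $z(t)$ stays bounded on $[0,1]$, and
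$$
z(1)=z+h+o(|h|). \tag{D.3}
$$

The Jacobian of the map is $\exp(-\sum_js_j)$, where $s_j=s_j(1)$. Let $\mathsf m$ be the product of Lebesgue measure and $N(0,\Omega_0)$. The map multiplies $\mathsf m$ locally by a factor whose logarithm is
$$
-\sum_js_j-\frac12\sum_j\chi_j(e^{-2s_j}-1)=\sum_js_j(\chi_j-1)+O\Big(\sum_js_j^2\chi_j\Big)=o(1), \tag{D.4}
$$
by (D.2).

*The likelihood ratio.* Fix any sequence of such starting points $x$. By (D.2), the matrix $\Sigma_k^{-1/2}A(x(t))\Sigma_k^{1/2}$ has Hilbert–Schmidt norm $O(n^{-1/2})$. It changes by $O(n^{-1/2}/d)$ over $[0,1]$. The linear equation that defines $O_x$ then gives, in that norm,
$$
B_k:=\Sigma_k^{-1/2}O_x\Sigma_k^{1/2}-I=\Sigma_k^{-1/2}A(x)\Sigma_k^{1/2}+o(n^{-1/2}).
$$
Also $\mathrm{tr}B_k=O(n^{-1})$, since $\det(I+B_k)=1$.

Let $\ell$ be the log-likelihood ratio of the law of $(O_x^TX,Y)$ to that of $(X,Y)$. In class $k$, with $\xi'=\xi+\Sigma_k^{-1/2}\mu_k$,
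$$
\ell=-\xi^TB_k\xi'-\tfrac12|B_k\xi'|^2.
$$
Consequently, in $L^2$,
$$
\ell=\sum_jW_jw_j\,b_j^T(Z/\lambda_j-\psi)+o(n^{-1/2}).
$$
By (D.2), $n\mathrm E\ell^2\to\sigma^2$.

Within each class, $\ell$ is a quadratic polynomial in a normal vector, so its sub-exponential norm is $O(n^{-1/2})$. Expanding $\mathrm Ee^\ell=1$ gives $n\mathrm E\ell\to-\sigma^2/2$. By Lyapunov's theorem, the log-likelihood ratio $L_n$ of $O_x^T\mathcal D$ to $\mathcal D$ converges in law to $N(-\sigma^2/2,\sigma^2)$.

*Conclusion.* By (D.3), the material part of $O_xx$ lies in $\mathbb B_n+h$ whenever $z$ lies in a ball concentric with $\mathbb B_n$ of radius $\{1-o(1)\}s$. For such $x$, the two Bayes' classes differ. With $k=k(z)$, invariance gives
$$
\mathrm{err}(x)+\mathrm{err}(O_xx)\ge\mathrm E\{1-\bar a_k(\mathcal D,x)\}+\mathrm E\,\bar a_k(O_x^T\mathcal D,x)\ge\mathrm E\min(1,e^{L_n}).
$$
The right side tends to $2\Phi(-\sigma/2)$. The convergence is uniform in $x$, because the sequence of starting points was arbitrary. Integrate with respect to $\mathsf m$, and change variables in the second term using (D.4) and injectivity. ∎

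**Proof of Proposition 2(2).** Choose two fixed balls of equal radius with different Bayes' classes, on which $\Delta\ge c$. Along a subsequence with $d\ge cn$, the quantity $nh^TV_n^{-1}h$ is bounded by (2.4), and we may assume that it converges. Lemma 3 and (D.1) give a positive lower bound. ∎

**Proof of Proposition 3.** We first prove the lower bound in (4.3). It suffices to treat truncation levels $b=b_n\to\infty$, along a subsequence on which $V_n/d\to V>0$.

Fix a compact subset $\mathcal K$ of $\bigcup_{k<l}\mathcal F_{kl}$ and numbers $0<2\eta<t_0$. For $y\in\mathcal K\cap\mathcal F_{kl}$, put
$$
v(y)^2=\nu^TV\nu,\qquad\zeta(y)=V\nu/v(y)^2,\qquad\gamma(y)=|\nabla(f_k-f_l)(y)|.
$$
Since $\nu^T\zeta=1$, the map $(y,t)\mapsto y+\varepsilon t\zeta(y)$ is injective on $\mathcal K\times[-t_0,t_0]$ for large $n$. Its volume element is $\varepsilon\{1+o(1)\}\,d\mathcal H\,dt$. Moreover,
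$$
\Delta(y+\varepsilon t\zeta)=\varepsilon|t|\gamma(y)+o(\varepsilon).
$$

Let $\overline{\mathrm{err}}(z)$ be the average of $\mathrm{err}$ over the ball of radius $\eta\varepsilon$ about $z$. For $2\eta\le t\le t_0$, the balls about $y\pm\varepsilon t\zeta$ lie on opposite sides of the boundary. For $h=2\varepsilon t\zeta$, we have $nh^TV_n^{-1}h\to4t^2/v^2$. Lemma 3 gives
$$
\overline{\mathrm{err}}(y+\varepsilon t\zeta)+\overline{\mathrm{err}}(y-\varepsilon t\zeta)\ge2\Phi(-t/v)-o(1).
$$

Let $\mathcal U$ be the union of all these balls. Then $\int_{\mathcal U}\Delta=O(\varepsilon^2)\le b_nr_n$ for large $n$. The function $\Delta$ is Lipschitz, so it varies by $O(\eta\varepsilon)$ on each ball. By Fubini's theorem and Fatou's lemma,
$$
\liminf_n\varepsilon^{-2}\int_{\mathcal U}\Delta\,\mathrm{err}\ge\int_{\mathcal K}\gamma(y)\int_{2\eta}^{t_0}2t\,\Phi\{-t/v(y)\}\,dt\,d\mathcal H-C_{\mathcal K}\,\eta\,t_0.
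$$
Let $\eta\to0$, then let $t_0\to\infty$, and then let $\mathcal K$ exhaust the faces. Since $\int_0^\infty2t\,\Phi(-t/v)\,dt=v^2/2$, the right side tends to $\mathrm{tr}(\Lambda V)=\lim r_n/\varepsilon^2$. With (D.1), this proves the lower bound in (4.3).

The matching upper bound follows from (C.2) and equivariance. Finally, (C.2) gives, for each fixed $b$,
$$
\mathrm E\min\{\mathcal R(\hat\phi)/r_n,b\}\le\mathrm E\min\{\mathcal R(\hat\phi)/r_n,1\}+o(1).
$$
The lower bound applies to $\hat\phi$, whose risk does not depend on $O$. It forces the expectation on the right to tend to one. Together with (C.2), this shows that $\mathcal R(\hat\phi)/r_n\to1$ in probability. ∎
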